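# Exact Optimal Rates for Strongly Monotone Quadratic Games with Joint Constraints, With and Without Nikaido-Isoda Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient of the Nikaido-Isoda function contains the derivatives of each payoff with respect to the rivals' variables. Variational inequality and best response methods never use them. We determine what they are worth for computing normalized Nash equilibria of quadratic games whose Jacobian has its numerical range in a given convex body $Z$, symmetric about the real axis and lying in the open right half-plane. Without these derivatives, the best dimension-free linear rate per round of evaluations is given by the conformal map of the exterior of $Z$. With them, it is the rate of the worst ellipse inscribed in $Z$. Both rates are attained by projection methods for every closed convex joint constraint set. They are optimal among randomized methods if there are at least three players, or two players and $Z$ is centrally symmetric. The rates differ unless $Z$ is an ellipse. The speed-up is at most quadratic, and its exponent can be arbitrarily close to two. For twice continuously differentiable payoffs, the same methods converge locally with any larger rate.

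**Key Words:** Generalized Nash equilibria, normalized Nash equilibria, Nikaido-Isoda function, numerical range, optimal methods, lower complexity bounds.

## 1 Introduction

This paper studies the cost of solving a generalized Nash equilibrium problem (GNEP) with joint constraints. We start with a description of the problem.

There are $N$ players. Player $\nu$ chooses the block $x^\nu\in\mathbb R^{n_\nu}$ of a vector $x=(x^\nu,x^{-\nu})\in\mathbb R^n$ and minimizes a payoff $\theta_\nu(x)$ subject to $x\in X$. The set $X\subseteq\mathbb R^n$ is nonempty, closed and convex. Each $\theta_\nu$ is continuously differentiable on $\mathbb R^n$ and convex in $x^\nu$. The *Nikaido-Isoda function* [17] and the *pseudo-gradient* are
$$\Psi(x,y):=\sum_{\nu=1}^N\big[\theta_\nu(x)-\theta_\nu(y^\nu,x^{-\nu})\big],\qquad F(x):=\big(\nabla_{x^\nu}\theta_\nu(x)\big)_{\nu=1}^N .$$
A point $x^*\in X$ with $\Psi(x^*,y)\le0$ for all $y\in X$ is a *normalized Nash equilibrium*. An equivalent condition, cf. [9], is the variational inequality
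$$F(x^*)^T(y-x^*)\ge0\qquad\forall y\in X.\tag{1}$$

Von Heusinger and Kanzow [10] obtain smooth optimization reformulations of this problem from the function
$$\hat V_\alpha(x):=\max_{y\in X}\Big[\Psi(x,y)-\frac\alpha2\|x-y\|^2\Big].$$
The maximizer $\hat y_\alpha(x)$ is the regularized best response. They propose this approach as an alternative to methods for (1). In their experiments, a gradient method needs fewer iterations than the relaxation method, which uses only best responses.

We ask whether the optimization approach has access to something that no variational inequality or best response method can replace. There is a natural candidate. The formula for $\nabla\hat V_\alpha$ in [10, Theorem 3.5] contains the vector
$$R(x,y):=\nabla_x\Psi(x,y)+\nabla_y\Psi(x,y)=\sum_{\nu=1}^N\big[\nabla\theta_\nu(x)-\nabla\theta_\nu(y^\nu,x^{-\nu})\big],\tag{2}$$
which involves the cross-derivatives $\nabla_{x^{-\nu}}\theta_\nu$. The definition of an equilibrium makes no reference to them.

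To make the question precise, we let a method work in *rounds*. In each round it submits a batch of at most $P$ queries, where $P$ is arbitrary but independent of the dimension. Between rounds it may do any computation, including random choices and projections onto $X$. We distinguish two kinds of methods.

- An *$F$-method* may ask for $\theta_\nu(x)$, $F(x)$ and $\hat y_\alpha(x)$, for any $x$ and any $\alpha\ge0$. This covers extragradient, momentum and relaxation methods, as well as derivative-free descent on $\hat V_\alpha$.
- A *$\Psi$-method* may in addition ask for the full gradients $\nabla\theta_\nu(x)$. This covers gradient methods for the reformulations in [10].

Next we describe the games. Throughout, $Z\subset\{\operatorname{Re}z>0\}$ is a compact convex set with nonempty interior that is symmetric about the real axis. The numerical range of a real matrix $M$ is
$$W(M):=\{y^HMy\mid y\in\mathbb C^n,\ \|y\|=1\}.$$
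Let $\mathcal Q_N(Z)$ be the class of $N$-player GNEPs, of any dimension and with any $X$, whose payoffs are quadratic and whose Jacobian $M:=F'$ satisfies $W(M)\subseteq Z$. For such a game, $F$ is strongly monotone, so $x^*$ exists and is unique. The set $Z$ is known to the method. Section 5 expresses several standard assumptions in this form.

Our answer involves two numbers. Let $\varphi_Z$ be the conformal map of the open unit disc $\mathbb D$ onto the complement of $Z$ in the Riemann sphere, with a pole of negative residue at $0$. By symmetry, its Laurent coefficients are real. On $(0,1)$ it increases from $-\infty$ to $\min(Z\cap\mathbb R)>0$. We define $\rho_F=\rho_F(Z)\in(0,1)$ by
$$\varphi_Z(\rho_F)=0.\tag{3}$$
Further, let $E(c,a,b)$ be the filled ellipse with real centre $c$, horizontal semi-axis $a\ge0$ and vertical semi-axis $b\ge0$. We put
$$\rho_\Psi=\rho_\Psi(Z):=\max_{E(c,a,b)\subseteq Z}\ \frac{a+b}{c+\sqrt{c^2-a^2+b^2}}\in(0,1).\tag{4}$$

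The main result, Theorem 4.3, states that *$\rho_F$ is the optimal linear rate of $F$-methods on $\mathcal Q_N(Z)$, and $\rho_\Psi$ is the optimal linear rate of $\Psi$-methods*. The upper bounds hold for all $N$ and $X$. The lower bounds use games of large dimension, and they need $N\ge3$, or $N=2$ and a centrally symmetric $Z$. We have $\rho_\Psi<\rho_F$ unless $Z$ is an ellipse, and the gap can be polynomial. For games with condition number $\kappa$ and a fixed angle bound $\vartheta\in(0,\pi/2)$, the asymptotic number of rounds per digit is $O(\sqrt\kappa)$ for our $\Psi$-method. For every $F$-method it is at least of order $\kappa^{\pi/(2\pi-2\vartheta)}$.

We now turn to earlier work. The number $\rho_F$ is the classical convergence factor of polynomial iterations for linear systems, see [8, 16], and [13] for ellipses. Azizian et al. [1] brought this theory to unconstrained games. Our contribution regarding $\rho_F$ is a method that attains it under arbitrary convex constraints, together with a lower bound for all $F$-methods.

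It is also known that products with a transposed matrix can help greatly for indefinite linear systems [6, 14], and that a given splitting into symmetric and skew parts can be exploited [3, 4, 20]. The closest comparison of optimal rates is due to Shugart and Altschuler [18]. They show that unconstrained, strongly convex-concave quadratic min-max problems are easier than the corresponding variational inequalities by the factor $3\sqrt3/4$. This constant reappears in Example 5.1. Convergent best response methods for monotone GNEPs are developed in [11]. As far as we know, the characterization (4), the method attaining it, and the polynomial separations for strongly monotone games are new.

Section 2 analyses a family of projection methods, and Section 3 finds two members with the rates $\rho_F$ and $\rho_\Psi$. The lower bounds are proved in Section 4. Section 5 contains three examples, and Section 6 some final remarks.

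Regarding notation, $\|\cdot\|$ is the Euclidean or spectral norm, $y^H$ is the conjugate transpose, and $\Pi_C$ is the projection onto a closed convex set $C$. The Taylor or Laurent coefficients of a function $p$ at $0$ are written $p_j$.

## 2 A General Projection Method

In this section we reduce the design of a method to an interpolation problem for holomorphic functions. Treating a monotone nonlinearity as a passive feedback element is an idea from control theory, see [12] for its use in optimization.

Our methods evaluate the mapping
$$G(x,y):=F(x)+R(x,y).$$
This takes one round with two gradients of each payoff. Note that $G(x,x)=F(x)$. The first result shows that $R$ supplies the transposed Jacobian.

**Lemma 2.1** *Let the payoffs be twice continuously differentiable near $x^*$, and let $M:=F'(x^*)$. Then*
$$G(x,y)=F(x^*)+M(x-x^*)+M^T(x-y)+\varepsilon(x,y),\tag{5}$$
*where $\varepsilon(x,y)=o(\|x-x^*\|+\|y-x^*\|)$. For quadratic payoffs, $\varepsilon\equiv0$.*

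**Proof.** The $\nu$th block row $M_\nu$ of $M$ is also the $\nu$th block row of the symmetric matrix $\nabla^2\theta_\nu(x^*)$. Hence the linearization of the $\nu$th term in (2) at $(x^*,x^*)$ is $M_\nu^T(x^\nu-y^\nu)$. These terms add up to $M^T(x-y)$. For quadratic payoffs, $G$ is affine. □

**Definition 2.2** *Let $\rho\in(0,1)$. A* symbol for $Z$ with rate $\rho$ *is a function*
$$\Lambda(\zeta,z)=p(\zeta)+q(\zeta)z+r(\zeta)\bar z,$$
*where $p,q,r$ are holomorphic on $\mathbb D$ with real Taylor coefficients, such that*

*(S1) $\operatorname{Re}\Lambda(\zeta,z)\ge0$ for all $\zeta\in\mathbb D$ and $z\in Z$;*

*(S2) $\Lambda(0,z)=p_0>0$ for all $z\in\mathbb C$;*

*(S3) $\Lambda(\rho,z)=z$ for all $z\in\mathbb C$.*

Conditions (S2) and (S3) give $q_0=r_0=0$, $p(\rho)=r(\rho)=0$ and $q(\rho)=1$.

Given a symbol and a starting point $x^0\in\mathbb R^n$, put $x^k:=x^0$ for $k<0$. For $k=1,2,\dots$, form
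$$u^k:=\sum_{j\ge1}q_j\rho^jx^{k-j},\qquad v^k:=\sum_{j\ge1}(q_j-r_j)\rho^jx^{k-j},\qquad w^k:=-\frac1{p_0}\sum_{j\ge1}p_j\rho^jx^{k-j},$$
and set
$$x^k:=\Pi_X\Big(w^k-\frac1{p_0}G(u^k,v^k)\Big).\tag{6}$$
In each of the three sums the weights add up to one. Thus $u^k,v^k,w^k$ are affine combinations of $x^0,\dots,x^{k-1}$, and $x^k$ is available after $k$ rounds. If $r\equiv0$, then $u^k=v^k$ and the method evaluates only $F$.

The analysis rests on a quadratic form defined by the symbol.

**Lemma 2.3** *Let $\Lambda$ be a symbol for $Z$, let $W(M)\subseteq Z$, and put $T_j:=p_jI+q_jM+r_jM^T$. Then the sequences $\{p_j\},\{q_j\},\{r_j\}$ are bounded, and*
$$Q(e):=\sum_{k\in\mathbb Z}\sum_{j\ge0}(e^k)^TT_je^{k-j}\ge0$$
*for every absolutely summable sequence $e=\{e^k\}_{k\in\mathbb Z}$ in $\mathbb R^n$.*

**Proof.** Carathéodory's coefficient bound for functions with nonnegative real part gives $|p_j+q_jz+r_j\bar z|\le2p_0$ for all $z\in Z$. Since $Z$ contains three non-collinear points, the three sequences are bounded.

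Let $T(\zeta):=\sum_jT_j\zeta^j$. For a complex unit vector $y$ we have $y^HT(\zeta)y=\Lambda(\zeta,y^HMy)$, and this number has nonnegative real part by (S1). With $\hat e(t):=\sum_ke^k\exp(ikt)$ and $0<s<1$, we obtain
$$\sum_k\sum_{j\ge0}s^j(e^k)^TT_je^{k-j}=\frac1{2\pi}\int_0^{2\pi}\operatorname{Re}\big[\hat e(t)^HT(s\exp(it))\,\hat e(t)\big]\,dt\ge0 .$$
Now let $s\to1$ and use dominated convergence. □

**Lemma 2.4** *Let $x^*$ satisfy (1), let (5) hold with $W(M)\subseteq Z$, and let $\{x^k\}$ be generated by (6) with a symbol of rate $\rho$. Write $\varepsilon^k:=\varepsilon(u^k,v^k)$. Then, for all $k\ge1$,*
$$\|x^k-x^*\|\le\frac{2\rho^k}{1-\rho}\|x^0-x^*\|+\frac2{p_0}\sum_{l=1}^k\rho^{k-l}\|\varepsilon^l\|.$$

**Proof.** Put $d^k:=x^k-x^*$ and $e^k:=\rho^{-k}d^k$ for $k\in\mathbb Z$. For $k\ge1$, the projection inequality for (6), together with (1), yields
$$(d^k)^T\big[p_0(x^k-w^k)+G(u^k,v^k)-F(x^*)\big]\le0 .$$
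By (5), (S2) and (S3), the bracket equals $\sum_{j\ge0}\rho^jT_jd^{k-j}+\varepsilon^k$.

Let $Q_k$ be the value of $Q$ at the absolutely summable sequence $(\dots,e^{k-1},e^k,0,0,\dots)$. The last inequality shows that
$$Q_k-Q_{k-1}=(e^k)^T\sum_{j\ge0}T_je^{k-j}\le\rho^{-k}\|e^k\|\,\|\varepsilon^k\|\qquad(k\ge1).\tag{7}$$
By Lemma 2.3, $\sqrt Q$ is a seminorm. The sequences defining $Q_k$ and $Q_{k-1}$ differ only in the entry $e^k$, and $T_0=p_0I$. Hence
$$\sqrt{p_0}\,\|e^k\|\le\sqrt{Q_k}+\sqrt{Q_{k-1}}.\tag{8}$$
Inserting (8) into (7) gives
$$\sqrt{Q_k}\le\sqrt{Q_{k-1}}+\rho^{-k}\|\varepsilon^k\|/\sqrt{p_0}.\tag{9}$$

It remains to bound $Q_0$. For $k\le0$ we have $e^k=\rho^{-k}d^0$, so $\sum_jT_je^{k-j}=\rho^{-k}Md^0$ by (S3). Harnack's inequality gives
$$\operatorname{Re}z=\operatorname{Re}\Lambda(\rho,z)\le p_0\frac{1+\rho}{1-\rho}\qquad\forall z\in Z.$$
Therefore
$$Q_0=\frac{(d^0)^TMd^0}{1-\rho^2}\le\frac{p_0\|d^0\|^2}{(1-\rho)^2}.$$
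The statement follows by summing (9) and using (8). □

**Theorem 2.5** *Let $\{x^k\}$ be generated by (6) with a symbol for $Z$ of rate $\rho$.*

*(a) For every game in $\mathcal Q_N(Z)$ and every $x^0$,*
$$\|x^k-x^*\|\le\frac{2\rho^k}{1-\rho}\|x^0-x^*\|\qquad\forall k\ge0.\tag{10}$$

*(b) Let the payoffs be twice continuously differentiable near a normalized Nash equilibrium $x^*$ with $W(F'(x^*))\subseteq Z$, and let $\sigma\in(\rho,1)$. If $x^0$ is sufficiently close to $x^*$, then*
$$\|x^k-x^*\|\le\frac{3\sigma^k}{1-\rho}\|x^0-x^*\|\qquad\forall k\ge0.$$

**Proof.** (a) This is Lemma 2.4 with $\varepsilon\equiv0$.

(b) The estimate is true for all indices $k\le0$. Suppose that it holds for all indices below $k$. Since $\{q_j\},\{r_j\}$ are bounded and $\rho<\sigma$, there is a constant $C$, depending only on $\Lambda$ and $\sigma$, with
$$\|u^l-x^*\|+\|v^l-x^*\|\le C\sigma^l\|x^0-x^*\|\qquad(1\le l\le k).$$
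Put $\eta:=p_0(\sigma-\rho)/(2\sigma)$. By Lemma 2.1 we have $\|\varepsilon^l\|\le\eta\sigma^l\|x^0-x^*\|$ for these $l$, provided that $\|x^0-x^*\|$ is below a threshold independent of $k$. The last term in Lemma 2.4 is then at most $\sigma^k\|x^0-x^*\|$, which completes the induction. □

Neither part needs a constraint qualification or strict complementarity.

**Remark 2.6** Suppose that a known finite convex function $g_\nu(x^\nu)$, possibly nonsmooth, is added to each quadratic payoff. Form $G$ from the quadratic parts, and replace (6) by the minimization of
$$\sum_\nu g_\nu(y^\nu)+G(u^k,v^k)^Ty+\frac{p_0}2\|y-w^k\|^2$$
over $y\in X$. The first inequality in the proof of Lemma 2.4 still holds, because subdifferentials are monotone. Hence (10) remains true.

## 3 Two Choices of the Symbol

We now construct symbols with the rates (3) and (4). The first one does not involve $\bar z$, so it defines an $F$-method.

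**Theorem 3.1** *There is a symbol for $Z$ with rate $\rho_F$ and $r\equiv0$.*

**Proof.** Write $\varphi:=\varphi_Z$, $\rho:=\rho_F$ and $p_0:=\rho\varphi'(\rho)>0$. Define
$$\Lambda(\zeta,z):=p_0\,\frac{z-\varphi(\zeta)}{\zeta\varphi'(\zeta)}.$$
The denominator has no zeros in $\mathbb D$ and has a simple pole at $0$. Hence $p$ and $q$ are holomorphic, with real coefficients, and (S2) holds. Condition (S3) follows from $\varphi(\rho)=0$.

For $z\in Z$, the function $f:=1/(z-\varphi)$ is holomorphic and injective on $\mathbb D$, with $f(0)=0$. Since $Z$ is convex, the image of $f$ is starlike with respect to $0$. Such functions satisfy $\operatorname{Re}(\zeta f'/f)>0$, see [7, Theorem 2.10]. As $\zeta f'/f=p_0/\Lambda(\zeta,z)$, we obtain (S1). □

For the second symbol we need some facts about ellipses. Let $E=E(c,a,b)\subseteq Z$ with $a+b>0$. The conformal map onto its complement is the Joukowski map
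$$\varphi_E(\zeta)=c-\frac{a+b}{2\zeta}-\frac{a-b}2\,\zeta .\tag{11}$$
This also holds if $E$ is a segment. The map is increasing on $(0,1)$, and its zero there is the quotient in (4). In other words, $\rho_\Psi(Z)$ is the largest value of $\rho_F(E)$ over the inscribed ellipses.

Write $\rho_\Psi=\exp(-\gamma)$. Evaluating (11) at $\rho_\Psi$, we find that
$$J(c,a,b):=c-a\cosh\gamma-b\sinh\gamma\ge0\qquad\text{whenever }E(c,a,b)\subseteq Z,\tag{12}$$
with equality for a maximizer in (4). Since $J$ is linear, (12) has a certificate in terms of Lagrange multipliers.

**Lemma 3.2** *There are angles $t_1,t_2,t_3$ and real affine functions $\ell_l(z)=\pi_l+\sigma_l\operatorname{Re}z+\tau_l\operatorname{Im}z$, nonnegative on $Z$, such that*
$$\sum_l\pi_l=0,\qquad\sum_l\sigma_l=1,\qquad\sum_l\sigma_l\cos t_l=\cosh\gamma,\qquad\sum_l\tau_l\sin t_l=\sinh\gamma.\tag{13}$$

**Proof.** Let $\mathcal L$ be the compact set of real affine functions on $\mathbb C$ with unit gradient and minimum $0$ on $Z$. Consider the minimization of $J$ over $(c,a,b)\in\mathbb R^3$ subject to the linear constraints
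$$\ell(c-a\cos t-ib\sin t)\ge0\qquad\forall\ell\in\mathcal L,\ t\in[0,2\pi].$$
These constraints say that $E(c,|a|,|b|)\subseteq Z$. By (12), the minimum is $0$, and it is attained. If $c_0$ is a real interior point of $Z$, then $(c_0,0,0)$ is a Slater point.

Fix a minimizer. The gradients of the active constraints form a compact set, and each has a positive inner product with the direction towards the Slater point. They therefore generate a closed convex cone.

This cone contains $\nabla J$. Otherwise, separation gives a descent direction for $J$ along which no active constraint decreases. After adding a small multiple of the Slater direction, all active constraints increase strictly. By compactness of the index set, we then have a feasible descent direction, which is impossible.

By Carathéodory's theorem, $\nabla J$ is a nonnegative combination of three active gradients. We absorb the multipliers into the corresponding functions $\ell_l$. Since $J$ and the active constraints vanish at the minimizer, we get
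$$\sum_{l=1}^3\ell_l(c-a\cos t_l-ib\sin t_l)=J(c,a,b)\qquad\forall(c,a,b)\in\mathbb R^3.$$
Comparing coefficients gives (13). □

The next result is the central step of the paper. It turns the multipliers of the worst ellipse into a method for the whole set $Z$.

**Theorem 3.3** *There is a symbol for $Z$ with rate $\rho_\Psi$.*

**Proof.** With the data of Lemma 3.2, put
$$h_t(\zeta):=\frac{1+\zeta\exp(it)}{1-\zeta\exp(it)},\qquad m_l:=\frac{\cosh\gamma-\cos t_l}{\sinh\gamma}>0,$$
and define
$$\Lambda(\zeta,z):=\frac12\sum_{l=1}^3m_l\big[h_{t_l}(\zeta)\,\ell_l(z)+h_{-t_l}(\zeta)\,\ell_l(\bar z)\big].\tag{14}$$
The Taylor coefficients of $h_t+h_{-t}$ are real, those of $h_t-h_{-t}$ are purely imaginary, and $\operatorname{Im}z=(z-\bar z)/(2i)$. Hence $\Lambda$ has the form required in Definition 2.2.

We have $\operatorname{Re}h_t>0$ on $\mathbb D$. Moreover, $\ell_l(z)\ge0$ and $\ell_l(\bar z)\ge0$ for $z\in Z$, by the symmetry of $Z$. This proves (S1).

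From (13) we get $\sum_lm_l\sigma_l=0$. Therefore
$$\Lambda(0,z)=\sum_lm_l(\pi_l+\sigma_l\operatorname{Re}z)$$
does not depend on $z$. For real $z\in Z$ it equals $\sum_lm_l\ell_l(z)$, which is positive because $\sum_l\ell_l(z)=z>0$. This proves (S2).

Finally, a direct calculation gives
$$h_t(\rho_\Psi)=\frac{\sinh\gamma+i\sin t}{\cosh\gamma-\cos t}.$$
Using (13) once more, we obtain
$$\Lambda(\rho_\Psi,z)=\sum_l(\pi_l+\sigma_l\operatorname{Re}z)+i\sum_l\frac{\tau_l\sin t_l}{\sinh\gamma}\operatorname{Im}z=z,$$
which is (S3). □

We next compare the two rates.

**Proposition 3.4** *We have*
$$\rho_\Psi\le\rho_F\le\frac{2\rho_\Psi}{1+\rho_\Psi^2},$$
*and $\rho_\Psi=\rho_F$ holds if and only if $Z$ is an ellipse. In particular, $1-\rho_F\ge(1-\rho_\Psi)^2/2$.*

**Proof.** Let $Z_1\subseteq Z_2$ be two sets of the kind considered here, where $Z_1$ may also be a segment. The map $\varphi_{Z_1}^{-1}\circ\varphi_{Z_2}$ sends $\mathbb D$ into itself, fixes $0$, and takes $\rho_F(Z_2)$ to $\rho_F(Z_1)$. By the Schwarz lemma, $\rho_F(Z_1)\le\rho_F(Z_2)$, with equality only if $Z_1=Z_2$. Applied to the inscribed ellipses, this gives the first inequality and its case of equality.

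For the second inequality, let $\rho:=\rho_\Psi$ and $z\in Z$. Apply the Schwarz lemma to $(\Lambda(\cdot,z)-p_0)/(\Lambda(\cdot,z)+p_0)$, with $\Lambda$ from (14). We get $|z-p_0|\le\rho|z+p_0|$. Thus $Z$ lies in the disc with centre $p_0(1+\rho^2)/(1-\rho^2)$ and radius $2p_0\rho/(1-\rho^2)$. By (11), the value of $\rho_F$ for this disc is $2\rho/(1+\rho^2)$. □

**Remark 3.5** The method of Theorem 3.1 may use all previous iterates. The method of Theorem 3.3 has a short recurrence. With $\lambda_l:=\rho_\Psi\exp(it_l)$, the vectors $s_l^k:=\sum_{j\ge1}\lambda_l^jx^{k-j}$ satisfy
$$s_l^1=\frac{\lambda_l}{1-\lambda_l}x^0,\qquad s_l^{k+1}=\lambda_l(s_l^k+x^k)\qquad(l=1,2,3).$$
The points $u^k,v^k,w^k$ are fixed linear combinations of the real and imaginary parts of these three vectors.

## 4 Matching Lower Bounds

Here we show that neither rate can be improved. The hard games reveal one new coordinate per round, as in the classical lower bounds for linear equations [15].

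The first lemma hides these coordinates from randomized methods. It is a variant of the reduction to block Krylov methods by Chewi et al. [5]. We give a proof because our matrices are not symmetric. Let $V_t\subseteq\mathbb R^m$ be the span of the first $t$ unit vectors, with $V_0=\{0\}$ and $V_t=\mathbb R^m$ for $t\ge m$.

**Lemma 4.1** *Let $\mathcal A$ be a finite set of $m\times m$ matrices with $AV_t\subseteq V_{t+1}$ for all $A\in\mathcal A$ and all $t$. Let $f\in V_1$, let $e\in\mathbb R^d$ be a unit vector, and let $U$ be a Haar distributed orthogonal map of $\mathbb R^m\otimes\mathbb R^d$.*

*Suppose that a randomized procedure submits at most $P$ vectors $y$ in each of $k$ rounds. It receives $U(f\otimes e)$ and the products $U(A\otimes I)U^Ty$ for all $A\in\mathcal A$. At the end, it outputs at most $P$ vectors.*

*Then, for $\xi\in\mathbb R^m$ and $\eta\in(0,1)$, with probability at least $1-(k+1)Pm/(\eta d)$, every output $y$ satisfies*
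$$\|y-U(\xi\otimes e)\|^2\ge(1-\eta)\operatorname{dist}(\xi,V_k)^2 .$$

**Proof.** We may fix the random choices of the procedure and assume that every batch has exactly $P$ vectors. We reveal $U$ gradually. At each stage it is known on a subspace
$$H=V_t\otimes e+\mathbb R^m\otimes Y,$$
where $t$ is the number of completed rounds and $Y$ is a subspace of $\mathbb R^d$. Given the revealed data, $U$ is uniformly distributed over the orthogonal extensions of $U|_H$. Initially $t=0$ and $Y=\{0\}$. By invariance of the Haar measure, conditional uniformity is preserved whenever we reveal $U$ or $U^T$ on a vector determined by the data revealed so far.

We process the submitted vectors one by one. Write $y=Uy_1+y_2$ with $y_1\in H$ and $y_2\perp UH$. If $y_2\ne0$, then $U^Ty_2/\|y_2\|$ is conditionally uniform on the unit sphere of $H^\perp$. Multiply it by an independent $\chi$-variable with $\dim H^\perp$ degrees of freedom, and add an independent standard normal vector in $H$. The result $g$ is a standard normal vector, independent of the past. If $y_2=0$, draw such a vector $g$ independently. In both cases, $U^Ty\in H+\mathbb Rg$.

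We now reveal $g$, which discloses nothing about $U$ except $U^Ty_2$. Regard $g$ as an $m\times d$ matrix, add its rows to $Y$, and reveal $U$ on the enlarged space $H$. Then $U^Ty\in H$.

When the batch is finished, we increase $t$ by one and reveal $U$ on the new space $H$. This space contains $f\otimes e$ and all vectors $(A\otimes I)U^Ty$ of the batch. Hence the answers, and with them the next batch, are determined by the revealed data. The outputs are processed like a further batch, but without increasing $t$.

At the end, $Y$ is spanned by $(k+1)Pm$ independent standard normal vectors. Thus $\mathbb E\|\Pi_Ye\|^2\le(k+1)Pm/d$, and Markov's inequality gives $\|\Pi_Ye\|^2\le\eta$ with the stated probability. The orthogonal projector $\Pi_{V_k^\perp}\otimes\Pi_{Y^\perp}$ annihilates $H$, and hence $U^Ty$ for every output $y$. It maps $\xi\otimes e$ to a vector of squared norm $(1-\|\Pi_Ye\|^2)\operatorname{dist}(\xi,V_k)^2$. This proves the lemma. □

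We call $\varphi(\zeta)=\sum_{j\ge-1}\varphi_j\zeta^j$ a *chain function* if its coefficients are real, it is holomorphic on $\mathbb D\setminus\{0\}$, and it extends continuously to the unit circle.

**Proposition 4.2** *Let $N\ge2$, and let $\varphi_D,\varphi_B$ be chain functions. Assume that, on the unit circle, $\varphi_D$ is real and both $\varphi_D+\varphi_B$ and $\varphi_D-\varphi_B/(N-1)$ take values in $Z$. Assume further that $\varphi_D+\varphi_B$ has a zero $\rho\in(0,1)$.*

*Let $k\ge1$ and $\eta\in(0,1)$. For every randomized method that asks for payoff values and for $F$, there is a game in $\mathcal Q_N(Z)$ with $X=\mathbb R^n$ and $x^*\ne0$ such that the output $x^k$ after $k$ rounds satisfies*
$$\|x^k-x^*\|\ge(1-\eta)\rho^k\|x^*\|\tag{15}$$
*with probability at least $1-\eta$. This game satisfies $\|M\|\le\max_{z\in Z}|z|$.*

*If $\varphi_D$ is constant, the conclusion holds for all $F$-methods. If, in addition, $\varphi_B$ contains only the powers $\zeta^{-1},1,\zeta$, it holds for all $\Psi$-methods.*

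**Proof.** For a chain function $\varphi$, let $\mathcal T(\varphi):=(\varphi_{l-j})_{j,l\ge0}$ be its Toeplitz operator on $\ell^2$, and let $\mathcal T_m(\varphi)$ be the leading $m\times m$ block. Then $\|\mathcal T(\varphi)\|\le\max_{|\zeta|=1}|\varphi(\zeta)|$ and $\mathcal T_m(\varphi)V_t\subseteq V_{t+1}$. Moreover,
$$y^H\mathcal T_m(\varphi)y=\frac1{2\pi}\int_0^{2\pi}\varphi(\exp(it))\Big|\sum_ly_l\exp(-ilt)\Big|^2dt .$$
So the numerical range of $\mathcal T_m(\varphi)$ lies in the convex hull of the values of $\varphi$ on the circle.

Now let $\varphi:=\varphi_D+\varphi_B$ and $\xi^\infty:=(1,\rho,\rho^2,\dots)^T$. Since $\varphi(\rho)=0$, all entries of $\mathcal T(\varphi)\xi^\infty$ except the first vanish. Let $f\in V_1$ be the truncation of this vector, and put $\xi:=\mathcal T_m(\varphi)^{-1}f$.

The truncation of $\xi^\infty$ solves the same finite system up to a residual $O(\rho^m)$, and $\|\mathcal T_m(\varphi)^{-1}\|\le1/\min_Z\operatorname{Re}z$. Hence $\xi\to\xi^\infty$ in $\ell^2$ as $m\to\infty$. We fix $m$ so large that $\xi\neq0$ and
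$$\operatorname{dist}(\xi,V_k)^2\ge(1-\eta)\rho^{2k}\|\xi\|^2.\tag{16}$$

Choose $d\ge(k+1)NPm/\eta^2$, where $P$ is the batch size of the method. With $U$ and $e$ as in Lemma 4.1, let
$$D:=U(\mathcal T_m(\varphi_D)\otimes I)U^T,\qquad B:=U(\mathcal T_m(\varphi_B)\otimes I)U^T,\qquad\hat f:=U(f\otimes e).$$
The matrix $D$ is symmetric. Consider the unconstrained game with payoffs
$$\theta_\nu(x):=\frac12(x^\nu)^TDx^\nu+(x^\nu)^T\Big(\frac1{N-1}\sum_{\nu'\ne\nu}Bx^{\nu'}-\hat f\Big).\tag{17}$$
Its Jacobian is orthogonally similar to a block diagonal matrix with one block $D+B$ and $N-1$ blocks $D-B/(N-1)$. Hence $W(M)\subseteq Z$ and $\|M\|\le\max_Z|z|$. Every block of the equilibrium $x^*$ equals $U(\xi\otimes e)$.

Payoff values and $F(x)$ can be computed from $\hat f$ and the products of $D$ and $B$ with the $N$ blocks of $x$. Lemma 4.1 therefore applies with batch size $NP$. Together with (16), it gives (15) with probability at least $1-\eta$ over $U$ and the method. By averaging, the same is true for some fixed $U$.

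If $\varphi_D$ is constant, then $D$ is a multiple of the identity, and the same products determine $\hat y_\alpha(x)$. Full gradients require the products $B^Tx^\nu$ as well. Under the last assumption, $\mathcal T_m(\varphi_B)$ is tridiagonal, so its transpose may be included in $\mathcal A$. □

We can now state the main result.

**Theorem 4.3** *Let $\rho=\rho_F(Z)$ in the case of $F$-methods and $\rho=\rho_\Psi(Z)$ in the case of $\Psi$-methods.*

*(a) There is a deterministic method of the given kind whose output after $k$ rounds satisfies*
$$\|x^k-x^*\|\le\frac{2\rho^k}{1-\rho}\|x^0-x^*\|$$
*for every $N$, every game in $\mathcal Q_N(Z)$ and every $x^0$. A round consists of one projection and one evaluation of $F$ or of $G$, respectively.*

*(b) Let $N\ge3$, or let $N=2$ and $Z$ be centrally symmetric. For every randomized method of the given kind, every $k\ge1$ and every $\eta\in(0,1)$, there is a game in $\mathcal Q_N(Z)$ such that, for $x^0=0$,*
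$$\|x^k-x^*\|\ge(1-\eta)\rho^k\|x^0-x^*\|>0$$
*with probability at least $1-\eta$.*

**Proof.** (a) Combine Theorem 2.5 (a) with Theorems 3.1 and 3.3.

(b) Let $c_0\in\mathbb R$ be the centroid of $Z$. Every planar convex body satisfies $c_0-\frac12(Z-c_0)\subseteq Z$, see [2]. If $Z$ is centrally symmetric, then $c_0-(Z-c_0)=Z$. In both of our cases, it follows that
$$c_0-\frac{Z-c_0}{N-1}\subseteq Z.$$
For $F$-methods, apply Proposition 4.2 with $\varphi_D:=c_0$ and $\varphi_B:=\varphi_Z-c_0$. Here $\varphi_Z$ extends continuously to the circle because $\partial Z$ is a Jordan curve. For $\Psi$-methods, take $\varphi_D:=c_0$ and $\varphi_B:=\varphi_E-c_0$, where $E$ is a maximizer in (4) and $\varphi_E$ is given by (11). □

Under the assumptions of part (b), the worst-case number of rounds needed for a relative error $\epsilon$ is therefore
$$(1+o(1))\,\frac{\ln(1/\epsilon)}{\ln(1/\rho)}\qquad(\epsilon\to0).$$
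By Proposition 3.4, the cross-derivatives reduce the leading coefficient for every $Z$ that is not an ellipse.

## 5 Illustrations

We evaluate the two rates for three classes of games. Let $0<\mu<L$ and $\kappa:=L/\mu$, and let $S$ and $K$ be the symmetric and skew parts of $M$. A quadratic game is a potential game precisely when $K=0$. For rates near one, $1/(1-\rho)$ measures the number of rounds per digit of accuracy.

**Example 5.1** Consider the quadratic games with $S\succeq\mu I$ and $\|M\|\le L$. They belong to $\mathcal Q_N(Z)$ for
$$Z=\{z\mid\operatorname{Re}z\ge\mu,\ |z|\le L\}.$$
The hard games of Proposition 4.2 satisfy $\|M\|\le L$. For $N\ge3$, Theorem 4.3 thus gives the exact rates of this classical class. With $\omega:=\arccos(1/\kappa)$ and $\beta:=\pi/(2\pi-\omega)$, they are
$$\rho_\Psi=\sqrt{\frac{\kappa-1}{\kappa+1}},\qquad\rho_F=\frac{\sin(\beta\omega)}{\sin(\beta(\pi-\omega))}.$$

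For the first formula, put $h:=\sqrt{L^2-\mu^2}$. An inscribed ellipse satisfies $c-a\ge\mu$. It also satisfies $\mu c+hb\le L^2$, since $|c+ib|\le L$. Hence
$$h(ch-aL-b\mu)\ge L^2(c-\mu)-aLh\ge0,$$
with equality for the segment $E(\mu,0,h)$. This is (12) with $\cosh\gamma=L/h$ and $\sinh\gamma=\mu/h$.

For the second formula, the Möbius map $(z-\mu-ih)/(z-\mu+ih)$ takes the complement of $Z$ to a wedge of opening $2\pi-\omega$. The images of $0$ and $\infty$ lie on the unit circle, at the angles $\pi-2\omega$ and $\pi$ from the image of the chord. After a rotation, the power $\beta$ maps the wedge onto a half-plane. Then $\rho_F$ is the pseudo-hyperbolic distance of the two resulting points, which is the stated quotient.

As $\kappa\to\infty$, we get $(1-\rho_\Psi)/(1-\rho_F)\to3\sqrt3/4$. So the gain found in [18] for unconstrained zero-sum games is available for general-sum games with joint constraints, once $R$ is used.

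**Example 5.2** Fix $\vartheta\in(0,\pi/2)$ and let
$$Z=\{z\mid\mu\le\operatorname{Re}z\le L,\ |\arg z|\le\vartheta\}.$$
Then $W(M)\subseteq Z$ means $\mu I\preceq S\preceq LI$ and $\|S^{-1/2}KS^{-1/2}\|\le\tan\vartheta$. The deviation from a potential game is thus bounded relative to $S$.

For an inscribed ellipse, put $g:=\sqrt{c^2-a^2}$. The angle condition gives $b\le g\tan\vartheta$, and $c+a\le\kappa(c-a)$ gives $a\le g\sqrt\kappa$. Therefore
$$\frac1{\rho_F(E)}-1\ge\frac{\sqrt{g^2+b^2}-b}{a+b}\ge\frac{\sec\vartheta-\tan\vartheta}{\sqrt\kappa+\tan\vartheta}.$$
It follows that
$$\frac1{1-\rho_\Psi}\le1+(\sec\vartheta+\tan\vartheta)(\sqrt\kappa+\tan\vartheta).$$

On the other hand, $Z$ contains the lens $Z'$ bounded by the two circular arcs that meet the real axis at $\mu$ and $L$ at the angle $\vartheta$. With $\beta:=\pi/(2\pi-2\vartheta)$, the map $z\mapsto((\mu-z)/(L-z))^\beta$ takes the complement of $Z'$ onto the right half-plane. It sends $\infty$ to $1$ and $0$ to $\kappa^{-\beta}$. Hence
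$$\rho_F(Z')=\frac{\kappa^\beta-1}{\kappa^\beta+1}.$$
The lens is centrally symmetric, so Theorem 4.3 (b) applies to it for every $N\ge2$.

For fixed $\vartheta$, our $\Psi$-method therefore needs $O(\sqrt\kappa)$ rounds per digit, as in convex minimization. Every $F$-method needs at least a constant times $\kappa^\beta$. Here $\beta>1/2$ for every $\vartheta>0$, and $\beta\to1$ as $\vartheta\to\pi/2$. In particular, the exponent two in Proposition 3.4 cannot be lowered.

**Example 5.3** Let $8\mu\le\delta\le L/4$. We consider weakly coupled quadratic games: $\mu I\preceq S\preceq LI$, and the matrix obtained from $M$ by deleting its diagonal blocks has norm at most $\delta$. Then $\|K\|\le\delta$, so $W(M)$ lies in the rectangle $Z=[\mu,L]+i[-\delta,\delta]$.

For every $\gamma>0$, the expression in (12) is smallest for the ellipse that touches all four sides. Hence
$$\rho_\Psi=\frac{L-\mu+2\delta}{L+\mu+2\sqrt{L\mu+\delta^2}},\qquad\frac1{1-\rho_\Psi}\le5\Big(\sqrt{\frac L\mu}+\frac\delta\mu\Big).$$
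This order of magnitude is familiar from splitting methods [3, 4]. The data of Lemma 3.2 are explicit here. One can take $(t_1,t_2,t_3)=(0,\pi,\pi/2)$ and
$$\ell_1=(\operatorname{Re}z-\mu)\cosh^2\tfrac\gamma2,\qquad\ell_2=(L-\operatorname{Re}z)\sinh^2\tfrac\gamma2,\qquad\ell_3=(\delta+\operatorname{Im}z)\sinh\gamma .$$

We show that payoff values and $F$ do not suffice for this bound, even with two players. Exact best responses are excluded in this example. Put $\tau:=2\sqrt{\delta/L}\le1$ and
$$\varphi_D(\zeta):=\mu+\frac L8\Big(2-\zeta-\frac1\zeta\Big),\qquad\varphi_B(\zeta):=-\frac\delta2\cdot\frac{1-\zeta}{1-(1-\tau)\zeta}.$$
On the unit circle, we have $\varphi_D=\mu+\frac L8|1-\zeta|^2$, $|\varphi_B|\le\delta$, and
$$|\operatorname{Re}\varphi_B|=\frac{\delta(2-\tau)|1-\zeta|^2}{4|1-(1-\tau)\zeta|^2}\le\frac L8|1-\zeta|^2 .$$
So $\varphi_D\pm\varphi_B$ take values in $Z$. Since $\|B\|\le\delta$, the two-player game (17) is weakly coupled.

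Let $h:=4\mu\tau/\delta=8\mu/\sqrt{L\delta}$, so that $h\le\tau/2$. At $\zeta=1-h$ we have $\varphi_D\le\mu$ and $\varphi_B\le-\delta h/(4\tau)=-\mu$. At $\zeta=1$ their sum is $\mu>0$. Hence $\varphi_D+\varphi_B$ has a zero $\rho\in[1-h,1)$, and Proposition 4.2 applies with
$$\frac1{1-\rho}\ge\frac{\sqrt{L\delta}}{8\mu}.$$
For $\delta=\sqrt{L\mu}$ and large $\kappa$, the lower bound without cross-derivatives has order $\kappa^{3/4}$. The upper bound with them has order $\kappa^{1/2}$.

## 6 Final Remarks

For strongly monotone quadratic games with joint constraints and a prescribed numerical range, we determined the optimal dimension-free rates with and without the cross-derivatives in the gradient of the Nikaido-Isoda function. These derivatives remove all the difficulty of the set $Z$ beyond that of its worst inscribed ellipse. Our method uses the same kind of derivative information as the reformulations in [10]. We do not claim that a gradient method applied to those reformulations attains $\rho_\Psi$.

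For nonquadratic payoffs, our result is local, and zero-sum games indicate that some restriction is needed. In such games $F$ determines all payoff gradients. Wang and Li [19] avoid the term $\sqrt{L\delta}/\mu$ in the quadratic case, up to a subpolynomial factor, whereas the recent preprint [21] shows that it is unavoidable under nonlinear coupling. By Example 5.3, general-sum games force this term on pseudo-gradient methods even when the payoffs are quadratic.

Two questions remain open. The first is whether Theorem 4.3 (b) holds for two players without central symmetry. The second is whether $\rho_\Psi$ can be attained without prior knowledge of $Z$.
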